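\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sL}{\mathscr{L}}
\allowdisplaybreaks

\begin{document}

\title[Moment thresholds and anomalous averaging]{Sharp moment thresholds and anomalous averaging for multiscale McKean-Vlasov stochastic systems}
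\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the moment and dissipativity assumptions of the strong average principle can be relaxed for multiscale McKean-Vlasov systems with Lipschitz coefficients. Suppose that the fast equation is strictly dissipative in mean square and merely non-expansive in $L^r$ for some $r>2$, and that the slow initial value is in $L^r$. We prove that the optimal convergence order in $L^r$ is $\min\{1/2,1-2/r\}$, and that all higher moments of the error can grow exponentially. For the coefficients considered by Qiao and Wei, with sufficiently integrable initial values, the largest admissible exponent is $6p+6$ rather than $2p$. When the fast equation is only non-expansive in $L^2$, the average equation can give a wrong limit, even in probability. For a class of such systems, with bounded slow coefficients and a fast equation affine in the fast variable, we find the true limit, which contains a memory term. The associated $N$-particle systems converge to equations with delay $\lim\frac{\e}{4}\log N$, where $\e$ is the ratio of the time scales. A further example has a continuum of limit points. We also derive the consequences for nonlinear filtering.
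\end{abstract}

\maketitle

\section{Introduction}

The coefficients of a McKean-Vlasov stochastic differential equation (SDE) depend on the law of its solution. Such an equation describes one particle of a large mean-field system, and it is well posed when the coefficients are Lipschitz continuous for the $L^2$-Wasserstein distance \cite{Sz,Wa}. This distance is sensitive to events of tiny probability on which the solution is huge. In a system with two time scales, the fast motion has enough time to produce such events.

The average principle for multiscale SDEs goes back to Khasminskii \cite{Kh}. Its $L^r$ versions are usually proved under strict dissipativity of order $r$, a condition which makes two solutions of the frozen fast equation approach each other exponentially in $L^r$. Under this condition Kassing and Miwa \cite{KM} recently obtained the order $1/2$ in $L^r$, for smooth distribution-free coefficients and without noise in the slow equation.

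For McKean-Vlasov systems depending on the law of the slow component, R\"ockner, Sun and Xie \cite{RSX} proved the order $1/3$ in $L^2$ for Lipschitz coefficients and the order $1/2$ for smoother ones. Qiao and Wei \cite{QW} let the law of the fast component enter as well. Their system on $\R^n\times\R^m$ reads, for $0\leq t\leq T$,
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\dif X_t^\e=b_1(X_t^\e,\mu_t^\e,Z_t^{\e,z_0},\nu_t^\e)\dif t+\sigma_1(X_t^\e,\mu_t^\e)\dif B_t,\\
&\dif Z_t^{\e,\zeta}=\frac1\e b_2(X_t^\e,\mu_t^\e,Z_t^{\e,\zeta},\nu_t^\e)\dif t+\frac1{\sqrt\e}\sigma_2(X_t^\e,\mu_t^\e,Z_t^{\e,\zeta},\nu_t^\e)\dif W_t,\\
&X_0^\e=\varrho,\quad Z_0^{\e,\zeta}=\zeta\in\{\xi,z_0\},\quad \mu_t^\e=\sL_{X_t^\e},\quad \nu_t^\e=\sL_{Z_t^{\e,\xi}},
\end{aligned}\right.
\end{equation}
where $\varrho,\xi$ are random and $z_0\in\R^m$. They assume dissipativity of order $2p+2$ with an explicit margin, and state convergence of $X^\e$ in $L^{2p}$, with order $1/4$ in $L^2$.

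Two later works are closest to ours. Hou, Li and Xie \cite{HLX} showed that, when the fast coefficients depend on the slow position, the fast law has to be averaged over that position too. The average drift of \cite{QW} must be modified accordingly, and we use the modified drift throughout. Sheng, Wu and Yin \cite{SWY} proved the optimal order $1/2$ in $L^2$ for fully coupled systems with Lipschitz coefficients and strict mean-square dissipativity. All these results assume a strict dissipativity inequality.

Here we determine what happens when that inequality is no longer strict. We obtain three results on averaging, all for Lipschitz coefficients.

The first is an exact order (Theorem \ref{thm:order}). Let $r>2$ and $\varrho\in L^r$. Assume strict dissipativity in mean square, but only non-strict dissipativity of order $r$. Then the $L^r$ error is $O(\e^{\min\{1/2,1-2/r\}})$. An example attains this bound, so the optimal order has a transition at $r=4$ and tends to zero as $r\downarrow2$. In the same example every higher moment of the error is exponentially large. It follows that the assumptions of \cite{QW} on the coefficients give convergence in $L^{6p+6}$ when $\varrho\in L^{6p+6}$, and in general in no higher $L^q$ space (Corollary \ref{cor:6p}).

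The second concerns the endpoint $r=2$, with no strict dissipativity. We give a system with uniformly elliptic noises and an exponentially ergodic fast motion whose average equation is well posed, but whose slow component converges in probability to a different process (Theorem \ref{thm:wrong}). Another system has a continuum of limit points, so no choice of the limit equation can restore a general average principle (Theorem \ref{thm:nolimit}).

The third identifies the true limit for a class of endpoint systems (Theorem \ref{thm:delay}). In this class the slow coefficients are bounded, the fast component starts at an equilibrium $g(X^\e)$ and relaxes to it like a critical geometric Brownian motion, and $b_1$ sees the fast law through its second moment and $\W_1$-Lipschitz functionals. The distance from equilibrium tends to zero in probability. Its second moment, however, stores the expected quadratic variation of $g(X^\e)$, and this memory enters the limit equation. A system of $N$ particles retains only the last $\frac\e4\log N$ units of time of this memory. We thus get a family of delay equations which joins the usual average equation to the true McKean-Vlasov limit.

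We then turn to the filtering problem of \cite{QW}, in which one observes
\begin{equation}\label{obs}
Y_t^\e=V_t+\int_0^t h(X_s^\e,\mu_s^\e)\dif s .
\end{equation}
There, convergence of the filter is stated in $L^q$ for $q\leq p/8$. For smooth distribution-free systems the order $1/2$ is due to Imkeller et al.\ \cite{INPY}. For a bounded Lipschitz sensor and strict mean-square dissipativity, we show that this order holds in every $L^q$, $q<\infty$. With a linear sensor the filter can inherit the explosion of moments, and at the endpoint it inherits the anomalous limit (Theorem \ref{thm:filter}).

Several ingredients come from earlier work. The tracking estimate and the martingale decomposition in Lemma \ref{lem:fluct} are continuous-time versions of the strategy of \cite{SWY}. The $L^2$ bound that we prove on the way is essentially theirs; the new tool for $L^r$ is Lemma \ref{lem:key}. Our examples use Student diffusions \cite{FS} and the classical gap between sample and moment stability \cite{Ar}. The cut-off of the memory is the threshold of the law of large numbers for random exponentials, known from the random energy model \cite{De,BBM}. The splitting of a second moment into a limit and a defect is in the spirit of \cite{BL}.

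Section \ref{sec:pre} fixes notations and assumptions, and Section \ref{sec:main} contains the statements. Sections \ref{sec:order}, \ref{sec:crit} and \ref{sec:filter} are devoted to the proofs.

Throughout, $\e\in(0,1)$ is sufficiently small. The letters $c,C$ denote positive constants that may vary between lines and do not depend on $\e$, on $N$ or on times in $[0,T]$.

\section{Notations and assumptions}\label{sec:pre}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert-Schmidt norm and $\|\cdot\|_q$ for the norm of $L^q(\mP)$. The space $\cP_2(\R^n)$ consists of the probability measures with $\|\mu\|^2:=\int|x|^2\mu(\dif x)<\infty$. The $L^q$-Wasserstein distance is $\W_q$, and $g_\#\mu$ is the image of $\mu$ under $g$. We often use the joint convexity of $\W_2^2$.

For $\theta=(x,\mu,\nu)$ and $\theta'=(x',\mu',\nu')$ in $\R^n\times\cP_2(\R^n)\times\cP_2(\R^m)$, put
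\[
|\theta|^2=|x|^2+\|\mu\|^2+\|\nu\|^2,\qquad
d(\theta,\theta')^2=|x-x'|^2+\W_2^2(\mu,\mu')+\W_2^2(\nu,\nu').
\]
We abbreviate $b_i(x,\mu,z,\nu)$ to $b_i(\theta,z)$, and likewise for $\sigma_2$. For $r\geq2$, set
\[
\cD_r:=2\langle z-z',b_2(\theta,z)-b_2(\theta',z')\rangle+(r-1)\|\sigma_2(\theta,z)-\sigma_2(\theta',z')\|^2 .
\]

The triple $(B,W,V)$ is a standard Brownian motion in $\R^{n}\times\R^m\times\R^l$ on a filtered probability space $(\Omega,\sF,(\sF_t),\mP)$. The variables $\varrho,\xi$ are $\sF_0$-measurable and square integrable.

\subsection{Assumptions}

The first group of assumptions is used for the exact order.

\medskip\noindent$(\mathbf H^1)$ There are $L_1,L_2>0$ such that, for all arguments,
\begin{align*}
|b_1(\theta,z)-b_1(\theta',z')|^2+\|\sigma_1(x,\mu)-\sigma_1(x',\mu')\|^2&\leq L_1\big(d(\theta,\theta')^2+|z-z'|^2\big),\\
|b_2(\theta,z)-b_2(\theta',z')|^2+\|\sigma_2(\theta,z)-\sigma_2(\theta',z')\|^2&\leq L_2\big(d(\theta,\theta')^2+|z-z'|^2\big).
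\end{align*}

\noindent$(\mathbf H^2)$ There are $\beta_1>\beta_2\geq0$ such that $\cD_2\leq-\beta_1|z-z'|^2+\beta_2\W_2^2(\nu,\nu')$ whenever $(x,\mu)=(x',\mu')$.

\medskip\noindent$(\mathbf H^3_r)$ $\cD_r\leq0$ whenever $\theta=\theta'$.

\medskip The dissipativity condition of \cite{QW}, with parameter $p\geq0$, is the following.

\medskip\noindent$(\mathbf H^{QW}_p)$ There are $\beta_1,\beta_2>0$ with $\beta_1-\beta_2>(4p+4)L_2$ such that $\cD_{2p+2}\leq-\beta_1|z-z'|^2+\beta_2\W_2^2(\nu,\nu')$ whenever $(x,\mu)=(x',\mu')$.

\medskip The remaining assumptions concern the endpoint and the sensor.

\medskip\noindent$(\mathbf H_c)$ The coefficients $b_1,\sigma_1$ are bounded. There is $g\in C^2(\R^n;\R^m)$ with bounded first and second derivatives such that $\xi=g(\varrho)$ and
\[
b_2(\theta,z)=-(z-g(x)),\qquad \sigma_2(\theta,z)\,\dif W_t=\sqrt2\,(z-g(x))\,\dif w_t,
\]
where $w$ is the first coordinate of $W$.

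\medskip\noindent$(\mathbf H_{b_1})$ $b_1(x,\mu,z,\nu)=\mathsf b(x,\mu,z,\nu,\|\nu\|)$, where $\mathsf b$ is bounded and Lipschitz in its five arguments, with the distance $\W_2$ for $\mu$ and $\W_1$ for $\nu$.

\medskip\noindent$(\mathbf H_h)$ $h:\R^n\times\cP_2(\R^n)\to\R^l$ is bounded and Lipschitz.

\begin{remark}\label{rem:ass}
(i) Under $(\mathbf H^1)$, the system \eqref{sys} has a unique strong solution \cite{Wa}.

(ii) Assume $(\mathbf H^1)$ and $(\mathbf H^2)$, and fix $\beta_2<\alpha_2<\alpha_1<\beta_1$. By Young's inequality, for all arguments,
\begin{gather}
\cD_2\leq-\alpha_1|z-z'|^2+\alpha_2\W_2^2(\nu,\nu')+C\big(|x-x'|^2+\W_2^2(\mu,\mu')\big),\label{d2}\\
2\langle z,b_2(\theta,z)\rangle+\|\sigma_2(\theta,z)\|^2\leq-\alpha_1|z|^2+C(1+|\theta|^2).\label{g2}
\end{gather}

(iii) Assumptions $(\mathbf H^1)$ and $(\mathbf H^3_r)$ give, for all arguments,
\begin{gather}
\cD_r\leq C\,d(\theta,\theta')\big(|z-z'|+d(\theta,\theta')\big),\label{dr}\\
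2\langle z,b_2(\theta,z)\rangle+(r-1)\|\sigma_2(\theta,z)\|^2\leq C(1+|\theta|)(1+|\theta|+|z|).\label{gr}
\end{gather}

(iv) We call a system \emph{critical} if it satisfies $(\mathbf H^1)$ and the inequality in $(\mathbf H^2)$ with $\beta_1=\beta_2=0$. This is the case under $(\mathbf H^1)$ and $(\mathbf H_c)$.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{The exact order in the average principle}

Assume $(\mathbf H^1)$ and $(\mathbf H^2)$. For fixed $\theta=(x,\mu,\nu)$, consider the frozen equation
\begin{equation}\label{frozen}
\dif Z_t=b_2(\theta,Z_t)\dif t+\sigma_2(\theta,Z_t)\dif W_t .
\end{equation}
By \eqref{d2} and synchronous coupling, its semigroup is a strict contraction for $\W_2$. So it has a unique invariant measure $\eta^\theta\in\cP_2(\R^m)$. Using \eqref{d2} and \eqref{g2} and letting $t\to\infty$, we get $\|\eta^\theta\|\leq C(1+|\theta|)$ and
\[
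\alpha_1\W_2^2(\eta^\theta,\eta^{\theta'})\leq\alpha_2\W_2^2(\nu,\nu')+C\big(|x-x'|^2+\W_2^2(\mu,\mu')\big).
\]
Integrate this against an optimal coupling of $\mu$ and $\mu'$. By convexity, $\nu\mapsto\int\eta^{x,\mu,\nu}\mu(\dif x)$ is a contraction, and its fixed point $\nu^\mu$ is Lipschitz in $\mu$. Hence
\[
\bar b_1(x,\mu):=\int b_1(x,\mu,z,\nu^\mu)\,\eta^{x,\mu,\nu^\mu}(\dif z)
\]
is Lipschitz, and the average equation
\begin{equation}\label{ave}
\dif\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\dif t+\sigma_1(\bar X_t,\bar\mu_t)\dif B_t,\qquad \bar X_0=\varrho,\quad\bar\mu_t=\sL_{\bar X_t},
\end{equation}
has a unique strong solution. This is the equation of \cite{HLX,SWY}. It agrees with that of \cite{QW} when $b_2,\sigma_2$ do not depend on $x$.

For the lower bounds we take $n=m=1$, $\varrho=\xi=z_0=0$, a constant $\sigma_1$, and
\begin{equation}\label{ex}
b_1=z,\qquad b_2=-\vartheta z,\qquad\sigma_2=\Big(\frac{2\vartheta(1+z^2)}{r-1}\Big)^{1/2},\qquad\vartheta>0 .
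\end{equation}

\begin{theorem}\label{thm:order}
Let $r>2$.

{\rm(i)} Under $(\mathbf H^1)$, $(\mathbf H^2)$, $(\mathbf H^3_r)$ and $\varrho\in L^r$,
\[
\Big\|\sup_{t\leq T}|X_t^\e-\bar X_t|\Big\|_r\leq C\e^{\min\{\frac12,\,1-\frac2r\}} .
\]

{\rm(ii)} The system \eqref{ex} satisfies these assumptions, and
\[
\|X_T^\e-\bar X_T\|_r\geq c\,\e^{\min\{\frac12,\,1-\frac2r\}} .
\]
Moreover, for every $q>r$ there is $c_q>0$ such that $\|X_T^\e-\bar X_T\|_q\geq e^{c_q/\e}$ for small $\e$.
\end{theorem}

\begin{corollary}\label{cor:6p}
Let $p\geq0$. Under $(\mathbf H^1)$ and $(\mathbf H^{QW}_p)$, if $4\leq q\leq6p+6$ and $\varrho\in L^q$, then
\[
\Big\|\sup_{t\leq T}|X_t^\e-\bar X_t|\Big\|_q\leq C\sqrt\e .
\]
For every $q>6p+6$ there is a system satisfying $(\mathbf H^1)$ and $(\mathbf H^{QW}_p)$, with smooth coefficients and zero initial values, such that $\|X_T^\e-\bar X_T\|_q\geq e^{c/\e}$.
\end{corollary}

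Both statements are proved in Section \ref{sec:order}.

\subsection{The average principle for critical systems}

The exponent $1-2/r$ vanishes at $r=2$. The error then keeps a second moment of order one, which distribution-dependent coefficients can detect. Let $\mathrm{sd}(\mu)$ be the standard deviation of $\mu\in\cP_2(\R)$. It is $1$-Lipschitz for $\W_2$.

\begin{theorem}\label{thm:wrong}
Let $n=m=1$, $\varrho=\xi=z_0=0$ and
\[
b_1=z+\mathrm{sd}(\mu),\qquad\sigma_1=1,\qquad b_2=-z,\qquad\sigma_2=\sqrt{2(1+z^2)}.
\]
This system is critical. Its frozen equation contracts $\W_1$ at rate $1$ and has the centered invariant density $\frac12(1+z^2)^{-3/2}$. Thus $\bar b_1=\mathrm{sd}(\mu)$ and $\bar X_t=B_t+\int_0^t\sqrt s\,\dif s$. Nevertheless, for $1\leq q<2$,
\[
\lim_{\e\to0}\E\sup_{t\leq T}\Big|X_t^\e-B_t-\int_0^t\sqrt{s+2s^2}\,\dif s\Big|^q=0 .
\]
\end{theorem}

In this example the invariant measure has infinite variance. If the coefficients depend on the fast law, the anomaly occurs even when the invariant measure is a point mass. Under $(\mathbf H_c)$, the solution of \eqref{frozen} is $g(x)+(Z_0-g(x))e^{\sqrt2w_t-2t}$. It converges to $g(x)$ exponentially fast, almost surely and in $L^q$ for $q<2$. So the average drift is $b_1(x,\mu,g(x),g_\#\mu)$.

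Put $\Sigma(x,\mu)=\nabla g(x)\sigma_1(x,\mu)$, which is bounded and Lipschitz. For $\tau\in[0,\infty]$ and a flow of measures $\mu=(\mu_t)$, define
\[
\mathsf s_t^\tau(\mu)=\Big(\int|g|^2\dif\mu_t+\int_{(t-\tau)^+}^t\int\|\Sigma(x,\mu_v)\|^2\mu_v(\dif x)\,\dif v\Big)^{1/2}.
\]
The triangle inequality in $L^2$ shows that
\begin{equation}\label{slip}
|\mathsf s_t^\tau(\mu)-\mathsf s_t^\tau(\mu')|^2\leq C\W_2^2(\mu_t,\mu_t')+C\int_0^t\W_2^2(\mu_v,\mu_v')\dif v .
\end{equation}
Under $(\mathbf H_{b_1})$, Picard iteration therefore gives a unique strong solution of
\begin{equation}\label{delay}
\dif\bar X_t^\tau=\mathsf b\big(\bar X_t^\tau,\bar\mu_t^\tau,g(\bar X_t^\tau),g_\#\bar\mu_t^\tau,\mathsf s_t^\tau(\bar\mu^\tau)\big)\dif t+\sigma_1(\bar X_t^\tau,\bar\mu_t^\tau)\dif B_t,
\end{equation}
with $\bar X_0^\tau=\varrho$ and $\bar\mu_t^\tau=\sL_{\bar X_t^\tau}$. The case $\tau=0$ is the average equation \eqref{ave}.

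To define the $N$-particle system, take independent copies $(\varrho^i,B^i,W^i)$, $1\leq i\leq N$, of $(\varrho,B,W)$, the first being $(\varrho,B,W)$ itself. The $i$-th particle solves \eqref{sys} with these data and $\xi^i=g(\varrho^i)$, except that $\mu_t^\e$ and $\nu_t^\e$ are replaced by the corresponding empirical measures. Let $X^{\e,N}$ be the slow component of the first particle.

\begin{theorem}\label{thm:delay}
Assume $(\mathbf H^1)$, $(\mathbf H_c)$ and $(\mathbf H_{b_1})$.

{\rm(i)} The solution of \eqref{sys} satisfies $\E\sup_{t\leq T}|X_t^\e-\bar X_t^\infty|^2\to0$ as $\e\to0$.

{\rm(ii)} If $N_\e\to\infty$ and $\frac\e4\log N_\e\to\tau\in[0,\infty]$, then $\E\sup_{t\leq T}|X_t^{\e,N_\e}-\bar X_t^\tau|^2\to0$.
\end{theorem}

\begin{remark}\label{rem:ex}
The limit does depend on $\tau$. Take
\begin{equation}\label{data}
n=m=1,\qquad g(x)=x,\qquad\sigma_1=1,\qquad\varrho=\xi=z_0=0,
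\end{equation}
and $b_1=\arctan\|\nu\|$. Then $\bar X^\tau=B+m^\tau$, where
\[
\dot m_t^\tau=\arctan\sqrt{(m_t^\tau)^2+t+\min\{t,\tau\}},\qquad m_0^\tau=0.
\]
By comparison, $m_t^\tau$ is strictly increasing in $\tau\in[0,t]$. Thus subexponentially many particles follow the average equation, whereas $e^{(4T+o(1))/\e}$ particles are needed to follow the McKean-Vlasov system up to time $T$.
\end{remark}

Without $(\mathbf H_{b_1})$ there may be no limit. Let $\psi(z)=z\sin\log\log\log(|z|+e^e)$. This function is $2$-Lipschitz.

\begin{theorem}\label{thm:nolimit}
Take the data \eqref{data}, the fast coefficients of $(\mathbf H_c)$ and $b_1=\arctan\big((\int\psi^2\dif\nu)^{1/2}\big)$, so that $(\mathbf H^1)$ and $(\mathbf H_c)$ hold. Let $\lambda\in[0,1]$, and let $\e_k\to0$ satisfy $\sin^2\log\log(1/\e_k)\to\lambda$. Then the deterministic functions $X^{\e_k}-B$ converge uniformly to the solution of
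\[
\dot y_t^\lambda=\arctan\sqrt{\E\psi^2(B_t+y_t^\lambda)+\lambda t},\qquad y_0^\lambda=0 .
\]
For each $t>0$, $y_t^\lambda$ is strictly increasing in $\lambda$. In particular, $X_t^\e$ does not converge in law.
\end{theorem}

These three theorems are proved in Section \ref{sec:crit}.

\subsection{The efficient filtering}

Let $\sF_t^Y$ be the completed filtration of the observation \eqref{obs}. The filter is
\[
\pi_t^\e(F)=\E[F(X_t^\e,\mu_t^\e)\,|\,\sF_t^Y].
\]
Assume $(\mathbf H_h)$, and let $\Xi$ be one of $X^\e$, $\bar X$, $\bar X^\tau$. Set
\[
\Lambda_t^\Xi=\exp\Big\{\int_0^t\langle h(\Xi_s,\sL_{\Xi_s}),\dif Y_s^\e\rangle-\frac12\int_0^t|h(\Xi_s,\sL_{\Xi_s})|^2\dif s\Big\}.
\]
Define $\mP^\e$ by $\dif\mP^\e=(\Lambda_T^{X^\e})^{-1}\dif\mP$, write $\E^\e$ for its expectation, and put
\[
\rho_t^\Xi(F)=\E^\e[F(\Xi_t,\sL_{\Xi_t})\Lambda_t^\Xi\,|\,\sF_t^Y],\qquad\pi_t^\Xi(F)=\rho_t^\Xi(F)/\rho_t^\Xi(1).
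\]
The Kallianpur-Striebel formula says that $\pi^\e=\pi^{X^\e}$. The filter of the average system is $\pi^{\bar X}$.

\begin{theorem}\label{thm:filter}
Let $1\leq q<\infty$, and let $F$ be Lipschitz on $\R^n\times\cP_2(\R^n)$, possibly unbounded.

{\rm(i)} Under $(\mathbf H^1)$, $(\mathbf H^2)$ and $(\mathbf H_h)$,
\[
\sup_{t\leq T}\|\pi_t^\e(F)-\pi_t^{\bar X}(F)\|_q\leq C\sqrt\e .
\]
The order $1/2$ cannot be improved in general, even for bounded $F$.

{\rm(ii)} Take \eqref{ex} with $\sigma_1=0$, so that $\bar X=0$, and take $h(x,\mu)=F(x,\mu)=x$. If $q>r>2$, then $\sup_{t\leq T}\|\pi_t^\e(F)\|_q\geq e^{c/\e}$. Hence {\rm(i)} fails for unbounded Lipschitz sensors.

{\rm(iii)} Under $(\mathbf H^1)$, $(\mathbf H_c)$, $(\mathbf H_{b_1})$ and $(\mathbf H_h)$,
\[
\lim_{\e\to0}\sup_{t\leq T}\|\pi_t^\e(F)-\pi_t^{\bar X^\infty}(F)\|_q=0 .
\]
In general $\bar X^\infty$ cannot be replaced by $\bar X^0$. For the system of Theorem \ref{thm:nolimit}, there is a bounded Lipschitz $F$ such that $\pi_t^\e(F)$ has no limit for any $t>0$.
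\end{theorem}

This theorem is proved in Section \ref{sec:filter}.

\section{Proof of Theorem \ref{thm:order}}\label{sec:order}

Under $(\mathbf H^3_r)$, the $r$-th moment of the fast component may be of size $1/\e$. Subsection \ref{ss:key} shows that its time integrals are much smaller than this suggests. Subsection \ref{ss:aux} applies that estimate to an auxiliary process. The upper and lower bounds follow in Subsections \ref{ss:up} and \ref{ss:low}.

\subsection{Some estimates for non-expansive fast processes}\label{ss:key}

\begin{lemma}\label{lem:key}
Let $r>2$. Let $D$ and $R$ be It\^o processes with values in $\R^m$ and $(0,\infty)$,
\[
\dif D_t=\e^{-1}a_t\dif t+\e^{-1/2}\gamma_t\dif W_t,\qquad\dif R_t=a_t'\dif t+\gamma_t'\dif B_t,
\]
and put $S=(|D|^2+R^2)^{1/2}$. Let $G\geq0$ be progressively measurable, and assume that $\E\sup_{t\leq T}S_t^r$ and $\E\int_0^TG_t^r\dif t$ are finite. Suppose that, for constants $\beta,K>0$,
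\begin{gather}
2\langle D,a\rangle+\|\gamma\|^2\leq-\beta S^2+KRS,\qquad
2\langle D,a\rangle+(r-1)\|\gamma\|^2\leq KRS,\label{k1}\\
\|\gamma\|+|\gamma'|\leq KS,\qquad a'\leq K(S+G).\label{k2}
\end{gather}
Then, for $t\leq T$, $k\in\{1,2\}$ and $\e\leq\e_0$,
\begin{align}
\sup_{s\leq t}\E S_s^r&\leq C\,\E S_0^r+C\int_0^t\big(\e^{-1}\E R_s^r+\E G_s^r\big)\dif s,\label{ka}\\
\Big\|\int_0^tS_s^k\dif s\Big\|_{r/k}&\leq C\int_0^t\big(\|R_s\|_r^k+\e\|G_s\|_r^k\big)\dif s+C\e^{1-k/r}\sup_{s\leq t}\|S_s\|_r^k.\label{kb}
\end{align}
Here $C$ and $\e_0$ depend only on $r,\beta,K,T$.
\end{lemma}

\begin{proof}
Let $\phi(D,R)$ be homogeneous of degree $q\geq1$, smooth away from the origin, and nondecreasing in $R>0$. Since $B$ and $W$ are independent, It\^o's formula and \eqref{k2} bound the drift of $\phi(D_t,R_t)$ by
\begin{equation}\label{drift}
\e^{-1}\cA\phi+C(S^q+G^q),\qquad\cA\phi:=\langle\nabla_D\phi,a\rangle+\tfrac12\mathrm{tr}(\gamma\gamma^*\nabla_D^2\phi).
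\end{equation}
A direct computation gives
\[
\cA S^q\leq\tfrac q2S^{q-2}\big(2\langle D,a\rangle+\max\{1,q-1\}\|\gamma\|^2\big).
\]
If $1\leq q<r$, the bracket is a convex combination of the two left-hand sides in \eqref{k1}, with positive weight on the first. Using Young's inequality in that case, we obtain
\begin{equation}\label{AS}
\cA S^r\leq CRS^{r-1},\qquad\cA S^q\leq-cS^q+CR^q\quad(1\leq q<r).
\end{equation}

{\bf Step 1.} Proof of \eqref{ka}.

Take $\phi=S^r+\kappa RS^{r-1}$. The operator $\cA$ does not act on $R$. So \eqref{AS} with $q=r-1$ gives $\cA\phi\leq CR^r$ once the constant $\kappa$ is large enough. Also $S^r\leq\phi\leq(1+\kappa)S^r$. Now \eqref{ka} follows from \eqref{drift}, localization and Gronwall's inequality.

{\bf Step 2.} Proof of \eqref{kb}.

Put $P=R^k+\e G^k$. By \eqref{drift} and \eqref{AS}, there is $c_0>0$ such that the drift of $\e S^k$ is at most $-2c_0S^k+CP$ for small $\e$. The quadratic variation of $\e S^k$ has density at most $C\e S^{2k}$. Let
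\[
H_t=\e S_t^k+c_0\int_0^tS_s^k\dif s,\qquad j=r/k>1 .
\]
The drift of $H^j$ is at most
\[
CH^{j-1}P+H^{j-2}S^k\big(C\e S^k-jc_0H\big).
\]
The second term is positive only where $\e S^k\leq H\leq C\e S^k$, and there it is at most $C\e^{j-1}S^r$. Set $H^*=\sup_{s\leq t}\|H_s\|_j<\infty$. Localization and H\"older's inequality yield
\[
(H^*)^j\leq C(H^*)^{j-1}\int_0^t\|P_s\|_j\dif s+C\e^{j-1}\sup_{s\leq t}\E S_s^r ,
\]
where the last term includes $\E H_0^j=\e^j\E S_0^r$. By Young's inequality, $H^*$ is bounded by the right-hand side of \eqref{kb}. Since $H_t\geq c_0\int_0^tS_s^k\dif s$, the lemma follows.
\end{proof}

\subsection{Some estimates for an auxiliary fast process}\label{ss:aux}

In this subsection and the next, $(\mathbf H^1)$ and $(\mathbf H^2)$ are in force and $j\in\{2,r\}$. The assumptions $(\mathbf H^3_r)$ and $\varrho\in L^r$ are used only when $j=r$.

Put $\bar\nu_t=\nu^{\bar\mu_t}$, $\theta_t=(\bar X_t,\bar\mu_t,\bar\nu_t)$ and $\Theta=1+\sup_{t\leq T}|\theta_t|$. The Lipschitz property of \eqref{ave} and the definition of $\nu^\mu$ give
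\begin{equation}\label{theta}
\|\Theta\|_j\leq C,\qquad\|d(\theta_s,\theta_t)\|_j\leq C|t-s|^{1/2},\qquad\bar\nu_t=\E\,\eta^{\theta_t}.
\end{equation}
For $\zeta\in\{\xi,z_0\}$, let
\begin{equation}\label{hatZ}
\dif\hat Z_t^\zeta=\e^{-1}b_2(\theta_t,\hat Z_t^\zeta)\dif t+\e^{-1/2}\sigma_2(\theta_t,\hat Z_t^\zeta)\dif W_t,\qquad\hat Z_0^\zeta=\zeta .
\end{equation}
Write $\hat Z=\hat Z^{z_0}$ and $\alpha=(\alpha_1-\alpha_2)/8$, and set
\[
f(t,z)=b_1(\theta_t,z)-\bar b_1(\bar X_t,\bar\mu_t),\qquad I_t=\int_0^tf(s,\hat Z_s)\dif s,\qquad\delta_t=\sqrt\e+e^{-\alpha t/\e}.
\]

\begin{lemma}\label{lem:fluct}
We have $\W_2(\sL_{\hat Z_t^\xi},\bar\nu_t)\leq C\delta_t$ and $\|\sup_{t\leq T}|I_t|\|_2\leq C\sqrt\e$. If $(\mathbf H^3_r)$ holds and $\varrho\in L^r$, then also
\[
\sup_{t\leq T}\|f(t,\hat Z_t)\|_r\leq C\e^{-1/r},\qquad\Big\|\sup_{t\leq T}|I_t|\Big\|_r\leq C\big(\sqrt\e+\e^{1-2/r}\big).
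\]
\end{lemma}

\begin{proof}
{\bf Step 1.} The conditional law of the fast process.

The $\sigma$-field $\sG=\sigma(\varrho,\xi,B)$ is independent of $W$ and determines the path $\theta$. Given $\sG$, let $Q_{t,s}(z,\cdot)$, $t\leq s$, be the transition kernels of \eqref{hatZ}. Synchronous coupling and \eqref{d2} give
\begin{equation}\label{Q1}
\W_2\big(Q_{t,s}(z,\cdot),Q_{t,s}(z',\cdot)\big)\leq e^{-\alpha_1(s-t)/(2\e)}|z-z'| .
\end{equation}
Now couple \eqref{hatZ} on $[t,s]$ with a stationary solution of the same equation with the constant parameter $\theta_s$. This gives
\begin{equation}\label{Q2}
\W_2\big(Q_{t,s}(z,\cdot),\eta^{\theta_s}\big)\leq Ce^{-\alpha_1(s-t)/(2\e)}(|z|+\Theta)+C\omega_s,
\end{equation}
where $\omega_s^2=\e^{-1}\int_0^se^{-\alpha_1(s-v)/\e}d(\theta_v,\theta_s)^2\dif v$. By \eqref{theta} and Minkowski's inequality, $\|\omega_s\|_j\leq C\sqrt\e$. Since $\sL_{\hat Z_t^\xi}=\E\,Q_{0,t}(\xi,\cdot)$ and $\bar\nu_t=\E\,\eta^{\theta_t}$, the first assertion follows by convexity.

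{\bf Step 2.} A martingale decomposition of $I$.

Let $u(t,z)=\int_t^T\int f(s,z')Q_{t,s}(z,\dif z')\dif s$. The function $f(s,\cdot)$ is Lipschitz and has zero mean under $\eta^{\theta_s}$. So \eqref{Q1} and \eqref{Q2} imply
\begin{equation}\label{u}
|u(t,z)-u(t,z')|\leq C\e|z-z'|,\qquad|u(t,z)|\leq C\e(|z|+\Theta)+C\int_0^T\omega_s\dif s .
\end{equation}
Let $\sG_t$ be the completion of $\sG\vee\sigma(W_s,s\leq t)$. By the Markov property and martingale representation, there is a predictable $\Phi$ with
\[
M_t:=I_t+u(t,\hat Z_t)=\E[I_T\,|\,\sG_t]=M_0+\int_0^t\Phi_s\dif W_s .
\]
We claim that
\begin{equation}\label{Phi}
\|\Phi_t\|^2\leq C\e\|\sigma_2(\theta_t,\hat Z_t)\|^2,\qquad\dif\mP\,\dif t\text{-a.e.}
\end{equation}
For $t<t'$, the increment $M_{t'}-M_t$ is centered given $\sG_t$. It differs from
\[
\int_t^{t'}f(s,\hat Z_s)\dif s+u(t',\hat Z_{t'})-u(t',\hat Z_t)
\]
by a $\sG_t$-measurable variable. Its conditional second moment is therefore at most that of the last display. By \eqref{u} and \eqref{hatZ},
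\[
\E\Big[\int_t^{t'}\|\Phi\|^2\dif s\,\Big|\,\sG_t\Big]\leq C\,\E\Big[\int_t^{t'}\Big(\e\|\sigma_2\|^2+(t'-t)(|f|^2+|b_2|^2)\Big)\dif s\,\Big|\,\sG_t\Big],
\]
with the coefficients evaluated along $\hat Z$. Fix $t_1<t_2$ and $A\in\sG_{t_1}$. Sum this bound over a partition of $(t_1,t_2]$, integrate over $A$, and let the mesh tend to zero. We obtain \eqref{Phi} integrated over $A\times(t_1,t_2]$. These rectangles form a semiring generating the predictable $\sigma$-field on $\Omega\times(0,T]$, so \eqref{Phi} holds.

{\bf Step 3.} The moments of $I$.

Put $R=(1+|\bar X|^2)^{1/2}$ and $S=(|\hat Z|^2+R^2)^{1/2}$. Both $\|\sigma_2(\theta_t,\hat Z_t)\|$ and $|f(t,\hat Z_t)|$ are at most $CS_t$. On an interval of length $\e$, linear growth gives
\[
\E\sup_{t\leq s\leq(t+\e)\wedge T}|\hat Z_s|^j\leq C\,\E(|\hat Z_t|^j+\Theta^j).
\]
Covering $[0,T]$ by such intervals, we get $\|\sup_t|\hat Z_t|\|_j\leq C\e^{-1/j}\sup_t\|S_t\|_j$. Now $I_t=\int_0^t\Phi\,\dif W+u(0,z_0)-u(t,\hat Z_t)$. By the BDG inequality, \eqref{u} and \eqref{Phi},
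\begin{equation}\label{Ij}
\Big\|\sup_{t\leq T}|I_t|\Big\|_j\leq C\sqrt\e\,\Big\|\int_0^TS_t^2\dif t\Big\|_{j/2}^{1/2}+C\e^{1-1/j}\sup_{t\leq T}\|S_t\|_j+C\sqrt\e .
\end{equation}
For $j=2$, \eqref{g2} gives $\sup_t\|S_t\|_2\leq C$, so the right-hand side is at most $C\sqrt\e$.

For $j=r$, \eqref{g2} and \eqref{gr} show that Lemma \ref{lem:key} applies with $D=\hat Z$ and $G=0$. It yields
\[
\sup_{t\leq T}\|S_t\|_r\leq C\e^{-1/r},\qquad\Big\|\int_0^TS_t^2\dif t\Big\|_{r/2}\leq C(1+\e^{1-4/r}).
\]
The first bound gives the assertion on $f$. Inserting both into \eqref{Ij} gives the assertion on $I$.
\end{proof}

\subsection{The upper bound}\label{ss:up}

\begin{proof}[Proof of Theorem \ref{thm:order} (i)]
Set $\Delta=X^\e-\bar X$, $D^\zeta=Z^{\e,\zeta}-\hat Z^\zeta$ and
\[
y_j(t)=\Big\|\sup_{s\leq t}|\Delta_s|\Big\|_j,\qquad\ell_t=\W_2(\mu_t^\e,\bar\mu_t)+\W_2(\nu_t^\e,\bar\nu_t).
\]
For fixed $\e$, the pair $(X^\e,Z^{\e,z_0})$ solves a Lipschitz SDE with initial value in $L^j$, so its supremum is in $L^j$. The drift of $\Delta$ differs from $f(t,\hat Z_t)$ by at most $C(|\Delta_t|+\ell_t+|D_t^{z_0}|)$. Its diffusion coefficient is at most $C(|\Delta_t|+\W_2(\mu_t^\e,\bar\mu_t))$. Hence
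\begin{equation}\label{yj}
y_j(t)\leq\Big\|\sup_{s\leq T}|I_s|\Big\|_j+C\Big(\int_0^ty_j^j\dif s\Big)^{1/j}+C\int_0^t\ell_s\dif s+C\Big\|\int_0^t|D_s^{z_0}|\dif s\Big\|_j .
\end{equation}

{\bf Step 1.} The case $j=2$.

By Lemma \ref{lem:fluct}, $\W_2(\nu_t^\e,\bar\nu_t)\leq\|D_t^\xi\|_2+C\delta_t$. So \eqref{d2} and Young's inequality give
\[
\e\frac{\dif}{\dif t}\E|D_t^\xi|^2\leq-4\alpha\,\E|D_t^\xi|^2+C\big(y_2(t)^2+\delta_t^2\big).
\]
Since $D_0^\xi=0$ and $y_2$ is nondecreasing, it follows that $\|D_t^\xi\|_2+\ell_t\leq C(y_2(t)+\delta_t)$. Applying \eqref{d2} to $D^{z_0}$ then gives the same bound for $\|D_t^{z_0}\|_2$. We have $\int_0^T\delta_t\dif t\leq C\sqrt\e$. Thus \eqref{yj}, Lemma \ref{lem:fluct} and Gronwall's inequality yield
\begin{equation}\label{L2}
y_2(T)\leq C\sqrt\e,\qquad\ell_t\leq C\delta_t .
\end{equation}

{\bf Step 2.} The case $j=r$.

We apply Lemma \ref{lem:key} with
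\[
D=D^{z_0},\qquad R_t=(|\Delta_t|^2+\delta_t^2)^{1/2},\qquad G_t=|f(t,\hat Z_t)| .
\]
By \eqref{L2}, the distance between $(X_t^\e,\mu_t^\e,\nu_t^\e)$ and $\theta_t$ is at most $CR_t$. Hence \eqref{d2} and \eqref{dr} give \eqref{k1}, and $\|\gamma\|\leq CS$. The drift of $\Delta$ is bounded by $C(S+G)$ and its diffusion coefficient by $CR$. As $\delta_t$ is decreasing, It\^o's formula for $R$ gives the rest of \eqref{k2}.

Put $Y_t=(\int_0^ty_r^r\dif s)^{1/r}$. We have $S_0\leq2$, $\delta_t\leq2$ and $\|G_t\|_r\leq C\e^{-1/r}$. So \eqref{ka} gives
\[
\sup_{s\leq t}\|S_s\|_r\leq C\e^{-1/r}(1+Y_t).
\]
Then \eqref{kb} with $k=1$ gives
\[
\Big\|\int_0^t|D_s^{z_0}|\dif s\Big\|_r\leq C\big(Y_t+\sqrt\e+\e^{1-1/r}\big)+C\e^{1-2/r}(1+Y_t).
\]
Together with \eqref{yj}, \eqref{L2} and Lemma \ref{lem:fluct}, this yields $y_r(t)\leq C(\sqrt\e+\e^{1-2/r})+CY_t$. Raising this to the power $r$ and applying Gronwall's inequality proves (i).
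\end{proof}

\subsection{The lower bounds}\label{ss:low}

\begin{proof}[Proof of Theorem \ref{thm:order} (ii)]
In \eqref{ex} we have $|\sigma_2'|^2\leq2\vartheta/(r-1)$. This gives $(\mathbf H^1)$, $(\mathbf H^3_r)$, and $(\mathbf H^2)$ with $\beta_1=2\vartheta(r-2)/(r-1)$ and $\beta_2=0$. The invariant measure is symmetric, so $\bar b_1=0$. Replacing $\e$ by $\e/\vartheta$, we may take $\vartheta=1$.

Write $Z=Z^{\e,z_0}$. Variation of constants and Fubini's theorem give
\begin{equation}\label{J}
J_t:=\int_0^tZ_s\dif s=\sqrt\e\int_0^t\big(1-e^{-(t-s)/\e}\big)\sigma_2(Z_s)\dif W_s ,
\end{equation}
and $X_t^\e-\bar X_t=J_t$.

The moments $m_q(s)=\E|Z_{\e s}|^q$ do not depend on $\e$. For $q>2$, It\^o's formula gives
\[
m_q'=\frac{q(q-r)}{r-1}\,m_q+\frac{q(q-1)}{r-1}\,m_{q-2}.
\]
The law of $Z_{\e s}$ converges as $s\to\infty$ to the invariant measure, which is not $\delta_0$. Hence $\liminf_{s\to\infty}m_{r-2}(s)>0$. Also $m_q(1)>0$. It follows that, for large $s$,
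\begin{equation}\label{growth}
m_r(s)\geq cs,\qquad m_q(s)\geq c\,e^{q(q-r)s/(r-1)}\quad(q>r).
\end{equation}

Let $q\geq2$, and let $\varphi$ be a bounded deterministic function with $\varphi\geq c$ on $[0,T/2]$. By the Doob and BDG inequalities and the superadditivity of $x\mapsto x^{q/2}$,
\begin{align}
\E\Big|\sqrt\e\int_0^T\varphi(s)\sigma_2(Z_s)\dif W_s\Big|^q
&\geq c\,\E\Big(\e\int_0^{T/2}(1+Z_s^2)\dif s\Big)^{q/2}\nonumber\\
&\geq c\,\e^{q/2}+c\sum_{k+1\leq T/(2\e)}\E\Big(\e\int_{k\e}^{(k+1)\e}Z_s^2\dif s\Big)^{q/2}\nonumber\\
&\geq c\,\e^{q/2}+c\,\e^q\sum_{k+1\leq T/(2\e)}m_q(k).\label{low}
\end{align}
The last step uses the conditional Jensen inequality and the bound
\[
\E[Z_s^2\,|\,\sF_{k\e}]\geq\big(\E[Z_s\,|\,\sF_{k\e}]\big)^2\geq e^{-2}Z_{k\e}^2,\qquad k\e\leq s\leq(k+1)\e .
\]
By \eqref{growth}, the right-hand side of \eqref{low} is at least $c(\e^{r/2}+\e^{r-2})$ if $q=r$, and at least $e^{c/\e}$ if $q>r$. By \eqref{J}, these bounds apply to $\E|J_T|^q$.
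\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:6p}]
Since $\cD_2\leq\cD_{2p+2}$, $(\mathbf H^{QW}_p)$ implies $(\mathbf H^2)$. As in \cite[Remark 1.4]{KM}, the margin raises the order of dissipativity: for $\theta=\theta'$ and $q\leq6p+6$,
\[
\cD_q\leq\cD_{2p+2}+(4p+4)L_2|z-z'|^2\leq0 .
\]
So Theorem \ref{thm:order} (i) applies with $r=q$, and the order is $1/2$ because $q\geq4$.

If $q>6p+6$, take \eqref{ex} with $6p+6<r<q$. We may use
\[
L_2=\vartheta^2+\frac{2\vartheta}{r-1},\qquad\beta_1=\frac{2\vartheta(r-2p-2)}{r-1},\qquad\beta_2=\vartheta^2 .
\]
Then
\[
\beta_1-\beta_2-(4p+4)L_2=\frac{2\vartheta(r-6p-6)}{r-1}-(4p+5)\vartheta^2,
\]
which is positive for small $\vartheta$. Thus $(\mathbf H^{QW}_p)$ holds, and Theorem \ref{thm:order} (ii) gives the lower bound.
\end{proof}

\section{Proofs of Theorems \ref{thm:wrong}, \ref{thm:delay} and \ref{thm:nolimit}}\label{sec:crit}

\subsection{A defect in the slow law}

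\begin{proof}[Proof of Theorem \ref{thm:wrong}]
The system is critical because $|\sigma_2'|^2\leq2$. The difference $D$ of two synchronous frozen solutions satisfies $\dif D=-D\,\dif t+k_tD\,\dif W$ with $|k_t|\leq\sqrt2$. Hence $\E|D_t|=e^{-t}\E|D_0|$. The stated invariant density is the normalized speed density.

Write $Z=Z^{\e,z_0}$ and $J_t=\int_0^tZ_s\dif s$. It\^o's formula gives $\E Z_s^2=2s/\e$. The representation \eqref{J} still holds, so $\E J_t=0$ and
\[
\E J_t^2=\int_0^t\big(1-e^{-(t-s)/\e}\big)^2(2\e+4s)\dif s\longrightarrow2t^2,
\]
boundedly on $[0,T]$. The process $X^\e-B-J$ is deterministic, and $B$ and $J$ are independent. Therefore
\[
X_t^\e=B_t+J_t+\int_0^t\sqrt{s+\E J_s^2}\,\dif s .
\]
It remains to prove that $\E\sup_{t\leq T}|J_t|^q\to0$ for $1<q<2$.

The frozen generator maps $\phi=(1+z^2)^{q/2}$ to
\[
q(1+z^2)^{q/2-1}\big(1-(2-q)z^2\big)\leq-c\phi+C.
\]
So $\sup_t\E\phi(Z_t)\leq C$. Let $A_k=\sup_{k\e\leq s\leq(k+1)\e}(1+Z_s^2)$. Linear growth gives $\E[A_k\,|\,\sF_{k\e}]\leq C(1+Z_{k\e}^2)$, whence $\E A_k^{q/2}\leq C$. Finally, $J_t=\sqrt\e\int_0^t\sigma_2(Z_s)\dif W_s-\e Z_t$. By the BDG inequality and the subadditivity of $x\mapsto x^{q/2}$,
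\[
\E\sup_{t\leq T}|J_t|^q\leq C\,\E\Big(\e^2\sum_{k\leq T/\e}A_k\Big)^{q/2}\leq C\e^{q-1}.\qedhere
\]
\end{proof}

\subsection{Some estimates for the critical fast equation}

In this subsection we assume only $(\mathbf H^1)$ and $(\mathbf H_c)$. We treat the particle system with $N=N_\e$ and $\frac\e4\log N\to\tau$ together with the system \eqref{sys}, which we regard as the case $N=\tau=\infty$.

We omit the superscripts $\e,N$ and, where possible, the particle index. Thus $\mu_t,\nu_t$ are empirical measures if $N<\infty$ and laws if $N=\infty$. For a quantity $A$ attached to a particle, put
\[
\E_NA=\frac1N\sum_{i=1}^NA^i\quad(N<\infty),\qquad\E_\infty A=\E A .
\]
By exchangeability, $\E\,\E_NA=\E A$.

For either value of $\zeta$, the process $Z^\zeta-g(X)$ solves
\begin{equation}\label{U}
\dif U_t=-\e^{-1}U_t\dif t+\sqrt{2/\e}\,U_t\dif w_t-a_t\dif t-\Sigma_t\dif B_t .
\end{equation}
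Here $a_t$ is the drift of $g(X_t)$ and $\Sigma_t=\Sigma(X_t,\mu_t)$. Both are bounded uniformly in $\e$ and $N$. Let $U_t^s$, $t\geq s$, be the solution of \eqref{U} with $U_s^s=0$, and put
\[
\cE_{s,t}=\exp\big\{\sqrt{2/\e}\,(w_t-w_s)-2(t-s)/\e\big\}.
\]
The variable $\cE_{s,t}$ is independent of the whole system up to time $s$. For $s\leq v\leq t$ and $q>0$,
\begin{equation}\label{flow}
U_t^s=\cE_{v,t}U_v^s+U_t^v,\qquad\E\,\cE_{s,t}^q=e^{q(q-2)(t-s)/\e}.
\end{equation}
Since $\xi=g(\varrho)$, we also have
\begin{equation}\label{ZU}
Z_t^\xi=g(X_t)+U_t^0,\qquad Z_t^{z_0}=Z_t^\xi+\cE_{0,t}(z_0-\xi).
\end{equation}

\begin{lemma}\label{lem:U}
For $0\leq s\leq t\leq T$ and fixed $q>2$,
\[
\E|U_t^s|^2\leq C(t-s),\qquad\E|U_t^s|\leq C\sqrt\e,\qquad\E\sup_{s\leq v\leq t}|U_v^s|^q\leq\frac C\e\,e^{q(q-2)(t-s)/\e}.
\]
Moreover, $\E\big(|g(X_t)|\,|U_t^0|\big)\to0$ as $\e\to0$.
\end{lemma}

\begin{proof}
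In It\^o's formula for $|U|^2$, the terms of order $1/\e$ cancel:
\begin{equation}\label{energy}
\dif|U_t|^2=\big(\|\Sigma_t\|^2-2\langle U_t,a_t\rangle\big)\dif t+\sqrt{8/\e}\,|U_t|^2\dif w_t-2\langle U_t,\Sigma_t\dif B_t\rangle .
\end{equation}
Gronwall's inequality gives the first bound.

For $\phi(u)=(\e+|u|^2)^{1/2}$, we have $|\nabla\phi|\leq1$, $\|\nabla^2\phi\|\leq C\e^{-1/2}$ and
\[
-\langle u,\nabla\phi\rangle+\langle u,\nabla^2\phi\,u\rangle=-\frac{|u|^2}{\phi}+\frac{\e|u|^2}{\phi^3}\leq-\phi+2\sqrt\e .
\]
Thus $\frac{\dif}{\dif t}\E\phi(U_t^s)\leq-\e^{-1}\E\phi(U_t^s)+C\e^{-1/2}$, which gives the second bound.

For $q>2$,
\[
\frac{\dif}{\dif t}\E|U_t^s|^q\leq\Big(\frac{q(q-2)}\e+C\Big)\E|U_t^s|^q+C,
\]
so $\E|U_t^s|^q\leq Ce^{q(q-2)(t-s)/\e}$. On an interval of length at most $\e$ starting at $v$, the expected supremum of $|U^s|^q$ is at most $C(1+\E|U_v^s|^q)$. Summing over such intervals gives the third bound.

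Finally, for every $K>0$,
\[
\E\big(|g(X_t)|\,|U_t^0|\big)\leq CK\sqrt\e+C\big\|g(X_t)\mathbf 1_{\{|g(X_t)|>K\}}\big\|_2 .
\]
The variables $|g(X_t)|^2$ are uniformly integrable, since $X_t-\varrho$ is bounded in $L^4$. Let $\e\to0$ and then $K\to\infty$.
\end{proof}

The next lemma locates the cut-off of the memory.

\begin{lemma}\label{lem:memory}
For every $t\in[0,T]$, as $\e\to0$,
\[
\E_N|U_t^0|^2-\int_{(t-\tau)^+}^t\E_N\|\Sigma_v\|^2\dif v\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
For $s\in[0,t]$, put $\mathsf e_s=\int_s^t\E_N\|\Sigma_v\|^2\dif v$.

{\bf Step 1.} If $t-s<\tau$, then $\E_N|U_t^s|^2-\mathsf e_s\to0$ in $L^1$.

Let $M$ be the martingale part of $|U^s|^2$ in \eqref{energy}. By Lemma \ref{lem:U}, the difference in question equals $\E_NM_t$ up to an error $O(\sqrt\e)$ in $L^1$. If $N=\infty$, then $\E_NM_t=0$.

If $N<\infty$, the martingales $M^i$ are orthogonal, and $\langle M\rangle_t\leq C\e^{-1}(1+\sup_{s\leq v\leq t}|U_v^s|^4)$. Choose $j\in(1,2)$ with $j(t-s)<\tau$. The BDG inequality, the subadditivity of $x\mapsto x^{j/2}$ and Lemma \ref{lem:U} with $q=2j$ give
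\[
\E|\E_NM_t|^j\leq CN^{1-j}\,\E\langle M\rangle_t^{j/2}\leq\frac C{\e^2}\exp\Big\{\frac{j-1}\e\big(4j(t-s)-\e\log N\big)\Big\}\longrightarrow0 .
\]

{\bf Step 2.} If $t-s>\tau$, then $\E_N|\cE_{s,t}U_s^0|^2\to0$ in probability.

Here $N<\infty$. Choose $j\in(0,1)$ with $j(t-s)>\tau$. By subadditivity, independence and \eqref{flow},
\begin{align*}
\E\big(\E_N|\cE_{s,t}U_s^0|^2\big)^j&\leq N^{1-j}\,\E\,\cE_{s,t}^{2j}\;\E|U_s^0|^{2j}\\
&\leq C\exp\Big\{\frac{1-j}\e\big(\e\log N-4j(t-s)\big)\Big\}\longrightarrow0 .
\end{align*}

{\bf Step 3.} Conclusion.

If $t<\tau$, apply Step 1 with $s=0$. Otherwise put $s=t-\tau$, fix $\kappa>0$, and let $s_-=(s-\kappa)^+$ and $s_+=\min\{s+\kappa,t\}$. By \eqref{flow},
\[
U_t^0=\cE_{s_-,t}U_{s_-}^0+\cE_{s_+,t}U_{s_+}^{s_-}+U_t^{s_+}.
\]
Write $|A|_N=(\E_N|A|^2)^{1/2}$. The triangle inequality and the boundedness of $\Sigma$ give
\[
\big||U_t^0|_N-\sqrt{\mathsf e_s}\big|\leq|\cE_{s_-,t}U_{s_-}^0|_N+|\cE_{s_+,t}U_{s_+}^{s_-}|_N+\big||U_t^{s_+}|_N-\sqrt{\mathsf e_{s_+}}\big|+C\sqrt\kappa .
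\]
The first term on the right vanishes if $s_-=0$, and otherwise tends to zero in probability by Step 2. The third vanishes if $s_+=t$, and otherwise tends to zero in probability by Step 1. The second has mean square $\E|U_{s_+}^{s_-}|^2\leq C\kappa$. As $\kappa$ is arbitrary, $|U_t^0|_N-\sqrt{\mathsf e_s}\to0$ in probability. Since $\mathsf e_s$ is bounded, the lemma follows.
\end{proof}

\subsection{Identification of the limits}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
By \eqref{ZU},
\[
\|\nu_t\|^2=\int|g|^2\dif\mu_t+2\,\E_N\langle g(X_t),U_t^0\rangle+\E_N|U_t^0|^2 .
\]
So Lemmas \ref{lem:U} and \ref{lem:memory} give $\|\nu_t\|^2-\mathsf s_t^\tau(\mu)^2\to0$ in probability. In addition,
\[
\W_1(\nu_t,g_\#\mu_t)\leq\E_N|U_t^0|,\qquad\E|Z_t^{z_0}-g(X_t)|\leq C(\sqrt\e+e^{-t/\e}).
\]
Hence, for every $t>0$,
\[
\Gamma_t:=|Z_t^{z_0}-g(X_t)|+\W_1(\nu_t,g_\#\mu_t)+\big|\|\nu_t\|-\mathsf s_t^\tau(\mu)\big|\longrightarrow0\quad\text{in probability.}
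\]
As $\mathsf b$ is bounded and Lipschitz, the drifts of $X$ and $\bar X^\tau$ differ by at most
\[
C\Big(|X_t-\bar X_t^\tau|+\W_2(\mu_t,\bar\mu_t^\tau)+|\mathsf s_t^\tau(\mu)-\mathsf s_t^\tau(\bar\mu^\tau)|+\min\{1,\Gamma_t\}\Big).
\]
Put $y(t)=\E\sup_{s\leq t}|X_s-\bar X_s^\tau|^2$. By \eqref{slip}, Doob's inequality and dominated convergence,
\[
y(t)\leq C\int_0^t\big(y(s)+\E\W_2^2(\mu_s,\bar\mu_s^\tau)\big)\dif s+o(1),
\]
uniformly in $t\leq T$.

If $N=\infty$, then $\W_2^2(\mu_s,\bar\mu_s^\tau)\leq y(s)$. If $N<\infty$, we use the coupling of \cite{Sz}. Let $\tilde\mu_s$ be the empirical measure of the $N$ independent solutions of \eqref{delay} driven by $(\varrho^i,B^i)$. By exchangeability,
\[
\E\W_2^2(\mu_s,\bar\mu_s^\tau)\leq2y(s)+2\,\E\W_2^2(\tilde\mu_s,\bar\mu_s^\tau).
\]
The last term is bounded. It tends to zero for each $s$, by the law of large numbers in $\cP_2(\R^n)$. In both cases $y(t)\leq C\int_0^ty(s)\dif s+o(1)$, so $y(T)\to0$.
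\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nolimit}]
Fix $t\in(0,T]$, and write $U=U_t^0$ and $\lambda_\e=\sin^2\log\log(1/\e)$. Lemma \ref{lem:memory} with $N=\infty$ gives $\E U^2\to t$.

{\bf Step 1.} We show that $\E\psi^2(U)-\lambda_\e t\to0$.

By Lemma \ref{lem:U} with $q=3$,
\[
\E\big[U^2\mathbf 1_{\{|U|>e^{4T/\e}\}}\big]\leq e^{-4T/\e}\,\E|U|^3\longrightarrow0 .
\]
Next let $0<\kappa<t/2$ and $s=t-2\kappa$. We have $U=\cE_{s,t}U_s^0+U_t^s$, and $\min\{|x|,K\}^2\leq K|x|$ for $K>0$. Therefore
\[
\E\min\{|U|,e^{\kappa/\e}\}^2\leq2e^{\kappa/\e}\,\E|\cE_{s,t}U_s^0|+2\,\E|U_t^s|^2\leq Ce^{-\kappa/\e}+C\kappa .
\]
In the remaining range $e^{\kappa/\e}\leq|u|\leq e^{4T/\e}$, we have
\[
\log\log\log(|u|+e^e)-\log\log(1/\e)\longrightarrow0
\]
uniformly, so $\psi^2(u)=(\lambda_\e+o(1))u^2$ there. Since $|\psi^2(u)-\lambda_\e u^2|\leq u^2$ everywhere,
\[
\limsup_{\e\to0}\big|\E\psi^2(U)-\lambda_\e\E U^2\big|\leq C\kappa .
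\]
Letting $\kappa\to0$ proves the claim.

{\bf Step 2.} We pass to the limit in the slow equation.

Because $\psi$ is Lipschitz and $\psi(0)=0$,
\[
|\psi^2(x+u)-\psi^2(x)-\psi^2(u)|\leq C|x|\,|u| .
\]
Indeed, by symmetry we may assume $|x|\leq|u|$. Then both $|\psi^2(x+u)-\psi^2(u)|$ and $\psi^2(x)$ are at most $C|x||u|$. With \eqref{ZU}, Lemma \ref{lem:U} and Step 1, we obtain
\[
\int\psi^2\dif\nu_t^\e=\E\psi^2(X_t^\e)+\lambda_\e t+o(1).
\]
Let $\Psi_\lambda(t,y)=\arctan\sqrt{\E\psi^2(B_t+y)+\lambda t}$, which is $2$-Lipschitz in $y$. The deterministic function $x^k=X^{\e_k}-B$ satisfies $\dot x_t^k=\Psi_\lambda(t,x_t^k)+o(1)$, where the error is bounded and tends to zero for every $t>0$. By Gronwall's inequality, $x^k\to y^\lambda$ uniformly.

For $t>0$, $\Psi_\lambda(t,y)$ is strictly increasing in $\lambda$, and by comparison so is $y_t^\lambda$. Every $\lambda\in[0,1]$ is a limit point of $\lambda_\e$, so the laws of $X_t^\e$ do not converge.
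\end{proof}

\section{Proof of Theorem \ref{thm:filter}}\label{sec:filter}

For a bounded sensor, a mean-square estimate of the signal controls every moment of the filter.

\begin{lemma}\label{lem:filter}
Assume $(\mathbf H^1)$ and $(\mathbf H_h)$, and let $\Xi$ be $\bar X$ or $\bar X^\tau$. For Lipschitz $F$ and $1\leq q<\infty$,
\[
\sup_{t\leq T}\|\pi_t^\e(F)-\pi_t^\Xi(F)\|_q\leq Cd_\e,\qquad d_\e:=\sup_{t\leq T}\|X_t^\e-\Xi_t\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\sH=\sigma(\varrho,\xi,B,W)$. By Girsanov's theorem, $Y^\e$ is a $\mP^\e$-Brownian motion independent of $\sH$, and $\mP^\e=\mP$ on $\sH$. For an integrable $\sH\vee\sF_t^Y$-measurable variable $A$ and $j\geq1$, Minkowski's integral inequality therefore gives
\begin{equation}\label{mink}
\big\|\E^\e[A\,|\,\sF_t^Y]\big\|_{L^j(\mP^\e)}\leq\E\Big[\big(\E^\e[|A|^j\,|\,\sH]\big)^{1/j}\Big].
\end{equation}

Put $H=(\int_0^T|h(X_s^\e,\mu_s^\e)-h(\Xi_s,\sL_{\Xi_s})|^2\dif s)^{1/2}$, so that $\|H\|_2\leq Cd_\e$. Under $\mP^\e$ and given $\sH$, the variables $\log\Lambda_t^{X^\e}$ and $\log\Lambda_t^\Xi$ are jointly Gaussian, with bounded means and variances. The mean and the standard deviation of their difference are at most $CH$ in absolute value. Using $|e^x-e^y|\leq(e^x+e^y)|x-y|$, we get
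\[
\big(\E^\e[|\Lambda_t^{X^\e}-\Lambda_t^\Xi|^j\,|\,\sH]\big)^{1/j}\leq CH .
\]
By \eqref{mink} and the Cauchy-Schwarz inequality,
\begin{align*}
\|\rho_t^{X^\e}(F)-\rho_t^\Xi(F)\|_{L^j(\mP^\e)}
&\leq C\,\E\big[|F(X_t^\e,\mu_t^\e)-F(\Xi_t,\sL_{\Xi_t})|+|F(\Xi_t,\sL_{\Xi_t})|H\big]\\
&\leq Cd_\e .
\end{align*}
This holds in particular for $F=1$. By \eqref{mink} again, $\rho_t^\Xi(F)$ is bounded in every $L^j(\mP^\e)$. By Jensen's inequality, so are $1/\rho_t^{X^\e}(1)$ and $1/\rho_t^\Xi(1)$. Now
\[
\pi_t^\e(F)-\pi_t^\Xi(F)=\frac{\rho_t^{X^\e}(F)-\rho_t^\Xi(F)}{\rho_t^{X^\e}(1)}-\rho_t^\Xi(F)\,\frac{\rho_t^{X^\e}(1)-\rho_t^\Xi(1)}{\rho_t^{X^\e}(1)\,\rho_t^\Xi(1)} .
\]
H\"older's inequality bounds this by $Cd_\e$ in $L^{2q}(\mP^\e)$. Since $\dif\mP/\dif\mP^\e=\Lambda_T^{X^\e}$ is bounded in $L^2(\mP^\e)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
(i) The estimate follows from Lemma \ref{lem:filter} and \eqref{L2}, which was proved under $(\mathbf H^1)$ and $(\mathbf H^2)$ alone. For optimality, take \eqref{ex} with $r>2$ and $\sigma_1=0$, and let $F(x,\mu)=\min\{\|\mu\|,1\}$. By \eqref{low} with $q=2$,
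\[
\pi_T^\e(F)-\pi_T^{\bar X}(F)=\min\{\|J_T\|_2,1\}\geq c\sqrt\e .
\]

(ii) We may again take $\vartheta=1$. Here $X^\e=J$, and $\E\int_0^T|J_t|^2\dif t<\infty$. By the innovation theorem \cite[Chapter 2]{BC}, $\tilde V_t=Y_t^\e-\int_0^t\pi_s^\e(F)\dif s$ is a Brownian motion. By \eqref{J},
\[
\int_0^T\pi_t^\e(F)\dif t=\int_0^TJ_t\dif t+V_T-\tilde V_T=\sqrt\e\int_0^T\varphi(s)\sigma_2(Z_s)\dif W_s+V_T-\tilde V_T,
\]
where $\varphi(s)=\int_s^T(1-e^{-(t-s)/\e})\dif t\geq T-s-\e$. By \eqref{low} and \eqref{growth}, the stochastic integral has $L^q$ norm at least $e^{c/\e}$. The norm $\|V_T-\tilde V_T\|_q$ is bounded, and the $L^q$ norm of the left-hand side is at most $T\sup_{t\leq T}\|\pi_t^\e(F)\|_q$. This proves (ii).

(iii) The convergence follows from Lemma \ref{lem:filter} and Theorem \ref{thm:delay} (i). Now take $F(x,\mu)=\arctan\int x'\mu(\dif x')$. For this function $\pi_t^\Xi(F)=\arctan\E\,\Xi_t$, whatever the sensor. In the example of Remark \ref{rem:ex}, for $t>0$,
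\[
\pi_t^\e(F)-\pi_t^{\bar X^0}(F)\longrightarrow\arctan m_t^\infty-\arctan m_t^0>0 .
\]
For the system of Theorem \ref{thm:nolimit}, each of the distinct numbers $\arctan y_t^\lambda$, $\lambda\in[0,1]$, is a limit point of $\pi_t^\e(F)$.
\end{proof}

\end{document}
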